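# The Exact Price of Label-Oblivious Privacy in Neural Tangent Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitive training features can be privatized once, without looking at the labels, and then used for any amount of training. The private Neural Tangent Kernel (NTK) regression of Gu, Liang, Sha, Shi and Song works this way. It releases noisy inputs and a noisy kernel matrix, in order to hide any displacement of one record by a distance $\beta$. We determine the smallest test error that any such label-oblivious $(\epsilon,\delta)$-private release allows for uniform data on a high-dimensional sphere. When $\tau=(\beta/\epsilon)\sqrt{2\log(1.25/\delta)}$ tends to zero, privacy divides the sample size available at polynomial degree $k$ by exactly $(1+d\tau^2)^k$. This gives the minimax risk over the unit ball of the quadratic and ReLU NTKs, including its leading constant. Independent Gaussian noise on the inputs attains it, so neither a private kernel matrix nor any other joint processing of the records helps to first order. A mechanism that sees the labels avoids the cost altogether.

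## 1 Introduction

Models for face recognition, recommendation and medical prediction are trained on features that describe individuals. Differential privacy (DP) [DR14] limits what a model reveals about those features. Its usual implementation perturbs every gradient step [ACG+16], so the privacy budget must be shared among all steps and all models trained on the data.

Gu, Liang, Sha, Shi and Song [GLS+24] proposed an alternative for regression with the Neural Tangent Kernel [JGH18]. Two properties distinguish their proposal.

- Neighboring datasets have the same labels, and differ by moving one feature vector a distance of at most $\beta$.
- The randomization is *label-oblivious*. It perturbs the inputs and the kernel matrix, and the labels enter only afterwards.

One release therefore serves every set of labels and any length of training. Their utility theorem bounds the distance between the private and non-private predictors. It does not say how accurate this approach can be, or where the noise should go.

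**Our contributions.** We answer both questions in the standard high-dimensional model for NTK regression. Let $N_k\approx d^k/k!$ be the dimension of the spherical harmonics of degree $k$, and let $\kappa_k$ be the eigenvalue of the NTK on them.

**Theorem 1.1** (Main result, informal version of Theorem 4.4). *Take $n$ uniform points on the unit sphere of $\mathbb R^d$, with label noise of variance $\sigma^2$. Let $\tau=(\beta/\epsilon)\sqrt{2\log(1.25/\delta)}\to0$. Over all label-oblivious $(\epsilon,\delta)$-private mechanisms and all learners, the minimax risk on the NTK unit ball is*
$$(1+o(1))\sum_{k\ge1}\frac{\kappa_kv_k}{\kappa_k+v_k},\qquad v_k=\frac{\sigma^2N_k}{n}(1+d\tau^2)^k .$$
*It is attained by adding $\mathcal N(0,\tau^2I_d)$ to each input and releasing nothing else.*

The lower bound places no restriction on the form of the release or on computation. It covers Gram matrices, learned embeddings and synthetic data, as well as neural networks trained on any of them.

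For targets of order-one size we obtain a staircase (Theorem 4.3). Degree $k$ is learned at $n\asymp d^k(1+d\tau^2)^k$, compared with $n\asymp d^k$ without privacy. A private mechanism that reads the labels recovers the non-private curve (Proposition 4.5). Ignoring the labels can therefore nearly square the sample complexity.

**Roadmap.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 explains the proofs. Section 6 discusses consequences and limitations, and Section 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

**Differential Privacy Guarantee Analysis.** The $\beta$-close adjacency of [GLS+24] comes from [GSY23]. It is related to metric privacy [CABP13] and to ball privacy [MG26]. The large privacy budgets that still prevent reconstruction are studied in [CBM26]. Asi, Feldman and Talwar [AFT22] found the optimal pure local randomizer for unbiased mean estimation. Wei, Bienstock and Polychroniadou [WBP26] showed that Gaussian noise has asymptotically minimal variance among additive mechanisms. Our comparison includes non-additive mechanisms that couple all records, and it holds at every fixed degree.

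**Neural Tangent Kernel.** The non-private staircase at $n\asymp d^k$ is due to Ghorbani, Mei, Misiakiewicz and Montanari [GMMM21]. Exact minimax constants go back to Pinsker [P80], and were obtained for high-dimensional inner-product kernels in [LDZL24]. Bombari and Mondelli [BM24] showed that private gradient descent, which uses the labels, has negligible cost for random features when $d\ll n\ll d^{3/2}$. Proposition 4.5 is an elementary statement in the same spirit.

**Differential Privacy in Machine Learning.** The closest work is that of Auddy, Cai and Chakraborty [ACC26] on vertically partitioned linear regression. With both parties private under replacement adjacency, they obtain the rate $d^2/(n\epsilon^2)$ without interaction and $d/(n\epsilon^2)$ with it, up to logarithms. That gap is the counterpart of our case $k=1$. We treat all degrees and the dependence on $\beta$, and we obtain the exact constant, including its dependence on $\log(1/\delta)$.

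Daniely and Feldman [DF19] relate label-non-adaptive local learning to margin complexity, up to polynomial factors. Carlini et al. [CDG+21] prove barriers for instance encoding. Estimating polynomials from noisy records is a known tool in non-interactive local privacy [ZMW17, WSX19], so our main contribution is the lower bound.

## 3 Preliminary

### 3.1 Notations

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ with its uniform probability measure. For a function, $\|f\|$ is the $L^2(\mathbb S)$ norm. For a vector, it is the Euclidean norm.

Let $\mathcal H_k$ be the space of homogeneous harmonic polynomials of degree $k$, and let $N_k$ be its dimension. We write $f_k$ for the projection of $f$ onto $\mathcal H_k$. The map $\phi_k:\mathbb R^d\to\mathbb R^{N_k}$ lists an orthonormal basis of $\mathcal H_k$. The Gegenbauer polynomial $P_k$ is normalized by $P_k(1)=1$.

All limits are as $d\to\infty$, uniformly over mechanisms and learners. Constants may depend on quantities declared fixed. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$.

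### 3.2 Differential Privacy

**Definition 3.1** (Private mechanisms). Two datasets $X,X'\in\mathbb S^n$ are neighbors if they differ in one row, by a distance of at most $\beta$. A mechanism $\mathcal M$ with values in a standard Borel space is *private* if
$$\Pr[\mathcal M(X)\in A]\le e^\epsilon\Pr[\mathcal M(X')\in A]+\delta$$
for all neighbors and all events $A$. It is *label-oblivious* if its only input is $X$. A *label-aware* mechanism also receives the labels $Y$, and must be private for each fixed $Y$. A *private randomizer* is a private mechanism on one record.

**Condition 3.2** (Standing assumptions).

- The parameters $\epsilon\in(0,1)$ and $\sigma>0$ are fixed.
- The sample size satisfies $n\to\infty$ and $n\le d^{O(1)}$.
- We have $0<\delta\le1/n$ and $\log(1/\delta)=o(d)$.
- We have $\beta>0$ and $\tau:=(\beta/\epsilon)\sqrt{2\log(1.25/\delta)}\to0$.

Throughout, we set
$$\rho:=(1+d\tau^2)^{-1/2},\qquad v_k:=\frac{\sigma^2N_k}{n\rho^{2k}}.$$
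Note that $d\rho^2\to\infty$. The quantity $d\tau^2$ may vanish, stay bounded or diverge.

### 3.3 Neural Tangent Kernel

**Definition 3.3** (Regular kernel). A non-constant kernel $\mathsf K(x,x')=\sum_{j\ge0}a_j\langle x,x'\rangle^j$ is *regular* if:

- its coefficients are nonnegative, summable and independent of $d$;
- for every $k\ge1$, $a_k=0$ implies $a_{k+2}=0$.

Write $\mathsf K=\sum_k\kappa_kN_kP_k$. The unit ball $\mathcal B_{\mathsf K}$ consists of the $f$ with $\sum_k\|f_k\|^2/\kappa_k\le1$, where $f_k=0$ if $\kappa_k=0$.

The continuous quadratic NTK $\langle x,x'\rangle^2$ of [GLS+24] is regular. So is the ReLU NTK of any fixed depth.

### 3.4 NTK Regression

The rows $x_i$ of $X$ are independent and uniform on $\mathbb S$. The labels are $y_i=f(x_i)+\sigma\xi_i$, with independent standard normal $\xi_i$. A learner sees $Z=\mathcal M(X)$ and the exact labels $Y$.

**Definition 3.4** (Minimax risk). For a class $\mathcal F$, let
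$$R_{\rm obl}(\mathcal F):=\inf_{\mathcal M,\widehat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\widehat f(Z,Y)-f\|^2,$$
where $\mathcal M$ ranges over private label-oblivious mechanisms. Define $R_{\rm aware}$ in the same way with label-aware mechanisms.

**Definition 3.5** (Degree-wise balls). Fix an integer $K$. Let $w_1,\dots,w_K\ge0$, which may depend on $d$, satisfy $0<W:=\sum_kw_k=O(1)$. Set
$$\mathcal F(w):=\Big\{\sum_{k=1}^Kf_k:\ \|f_k\|^2\le w_k\Big\},\qquad R^*(w):=\sum_{k=1}^K\frac{w_kv_k}{w_k+v_k}.$$

## 4 Main Results

### 4.1 DP and Utility Guarantees for Input Noise

**Algorithm 1** (NTK regression on noisy inputs).

1. The curator releases $z_i=x_i+\tau g_i$, with independent $g_i\sim\mathcal N(0,I_d)$.
2. The learner computes the mean label $\bar y$ and sets $\gamma_k=w_k/(w_k+v_k)$.
3. The learner outputs
$$\widehat f(x)=\frac1{n-1}\sum_{i=1}^n(y_i-\bar y)\sum_{k=1}^K\gamma_kN_k\|z_i\|^kP_k\Big(\frac{\langle x,z_i\rangle}{\|z_i\|}\Big).$$

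For $w_k=\kappa_k$, this is the kernel ridge filter with the population covariance and with ridge $v_k$ at degree $k$. The kernel is extended harmonically off the sphere. A prediction takes $O(nd)$ arithmetic operations.

**Lemma 4.1** (Guarantees for Algorithm 1). *The release is private. For every $f\in L^2(\mathbb S)$ and $1\le k\le K$,*
$$\mathbb E\|\widehat f_k-f_k\|^2\le(1-\gamma_k)^2\|f_k\|^2+(1+o(1))\Big(1+\frac{\operatorname{Var}f}{\sigma^2}\Big)\gamma_k^2v_k .$$

### 4.2 Limits of Every Private Release

Let $Z$ be the output of a randomizer on a uniform $x\in\mathbb S$. The fraction of the degree-$k$ variance that $Z$ explains is
$$\lambda_k:=\frac1{N_k}\,\mathbb E\big\|\mathbb E[\phi_k(x)\mid Z]\big\|^2 .$$

**Lemma 4.2** (Sharp level-$k$ inequality under privacy). *Fix $k\ge1$ and $\eta>0$. For large $d$, every private randomizer satisfies*
$$\lambda_k\le(1+\eta)\rho^{2k}+C_{k,\eta}\,\delta .$$
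*The randomizer $x\mapsto x+\tau g$ satisfies $\lambda_k\ge(1-o(1))\rho^{2k}$.*

The term in $\delta$ is needed, because a private randomizer may reveal $x$ with probability $\delta$.

### 4.3 Main Theorem

**Theorem 4.3** (The private learning curve). *Under Condition 3.2 the following hold, and Algorithm 1 attains each upper bound.*

- **Part 1.** *We have $R_{\rm obl}(\mathcal F(w))=\Theta(R^*(w))$.*
- **Part 2.** *If $W\le d^{-c_0}$ for a fixed $c_0>0$, then $R_{\rm obl}(\mathcal F(w))=(1+o(1))R^*(w)$.*
- **Part 3.** *If $w$ and $j\ge0$ are fixed, $v_j\to0$ and $v_{j+1}\to\infty$, then $R_{\rm obl}(\mathcal F(w))\to\sum_{k>j}w_k$.*

**Theorem 4.4** (Exact risk of private NTK regression). *Let $\mathsf K$ be regular, and let $k_0$ be the least $k\ge1$ with $a_k>0$. If Condition 3.2 holds and $n/d^{k_0}\to\infty$, then*
$$R_{\rm obl}(\mathcal B_{\mathsf K})=(1+o(1))\sum_{k\ge1}\frac{\kappa_kv_k}{\kappa_k+v_k}.$$
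*This risk is attained by $\bar y+\widehat f$, where $\widehat f$ is the output of Algorithm 1 with $w_k=\kappa_k$ and a large enough constant $K$.*

For the quadratic NTK and $n\gg d^2$, the formula becomes
$$R_{\rm obl}=(1+o(1))\,\frac{2}{d^2}\Big(1+\frac{4n}{\sigma^2d^4(1+d\tau^2)^2}\Big)^{-1}.$$

Let $R^0(w)$ be the value of $R^*(w)$ at $\rho=1$. Our lower bounds use privacy only through Lemma 4.2, whose upper bound is trivial at $\rho=1$. They therefore also show that $R^0$ describes the non-private risk, in each sense of Theorem 4.3.

**Proposition 4.5** (Reading the labels removes the cost). *Under Condition 3.2,*
$$R_{\rm aware}(\mathcal F(w))\le\big(1+o(1)+W/\sigma^2+O(W\tau^2\log^Kn)\big)R^0(w).$$

## 5 Technical Overview

### 5.1 From Privacy to Fisher Information

Approximate DP does not bound any derivative of the likelihood. We therefore smooth the input slightly with a Gaussian vector $g$. The score of the smoothed channel is proportional to $\mathbb E[g\mid Z]$.

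To bound its length, we project $g$ onto that direction and take an Ornstein–Uhlenbeck step that moves the input by just under $\beta$. This is an exchangeable pair in the sense of Stein. Privacy makes the projected pair approximately reversible, and a one-dimensional tail recursion then gives the exact factor $\sqrt{2\log(1/\delta)}$. Fisher information bounds under pure local privacy appear in [BCÖ20].

### 5.2 From Fisher Information to Degree $k$

Classical level-$k$ inequalities [O14] use hypercontractivity, which loses a constant. We integrate by parts once for each degree. Keeping the radial part of the gradient produces $1+d\tau^2$, where a cruder argument would give $d\tau^2$.

### 5.3 From One Record to the Whole Dataset

Given all other records, a release is a private randomizer of $x_i$. This observation is familiar from two-party privacy [MMP+10], and it gives the right order of the risk. It does not give the constant, because a curator can correlate the records so that some labels help to decode the features of others.

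We remove this effect by *pinning* [M08, RT12]: we reveal a small random set of records and discard their labels. A weak label can be simulated from a rare look at its record. For a suitable pinning density, the remaining labels then add almost nothing to the prediction of $f(x_i)$. The problem reduces to Gaussian linear regression, with a design whose trace is controlled by Lemma 4.2.

## 6 Discussion

**Where should the noise go?** If the labels are unavailable, Gaussian noise on the inputs is optimal. The algorithm of [GLS+24] divides its budget between the inputs and the kernel matrix. Its input noise has scale $\sqrt d\,\beta/\epsilon$ per coordinate, while $\tau$ suffices. By Theorem 4.4, no way of also privatizing the kernel matrix improves even the leading constant.

**What does protection against reconstruction cost?** Apply Lemma 4.2 with $k=1$. An attacker who sees the release and all other feature vectors has mean squared error at least $1-\rho^2-o(1)$ on the remaining one. Input noise thus prevents any reconstruction exactly when $\rho\to0$, and degree $k$ then costs a factor $\rho^{-2k}$. For $\tau=d^{-a}$ with $0<a<1/2$, the $k$-th step moves from $d^k$ to $d^{2k(1-a)}$.

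**Can a neural network do better than its NTK?** Not on these classes, since the lower bounds hold for every learner.

**What is not settled?** The results are asymptotic and assume uniform inputs. For a target of order-one size with $n$ exactly at a step, we determine the risk only up to a constant factor. This does not affect the NTK unit ball, whose members have variance $O(1/d)$.

## 7 Conclusion

We have found the minimax risk of NTK regression from a label-oblivious private release. Privacy multiplies the noise at degree $k$ by $(1+d\tau^2)^k$, and independent Gaussian input noise is optimal among all such releases.

# Appendix

**Roadmap.** Appendix A lists standard tools, and Appendix B proves the upper bounds. Appendices C and D prove Lemma 4.2. Appendix E bounds the information carried by the labels. Appendix F proves the two theorems.

## A Basic Tools

**Fact A.1** (Spherical harmonics, see [DX13]). Let $x,x'\in\mathbb S$ and $F\in\mathcal H_k$.

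1. We have $\langle\phi_k(x),\phi_k(x')\rangle=N_kP_k(\langle x,x'\rangle)$. On $[-1,1]$, $|P_k|\le1$ and $|P_k'|\le k^2$. The numbers $N_k$ increase with $k$, and $N_k\sim d^k/k!$ for fixed $k$.
2. On the sphere, $-\Delta_{\mathbb S}F=k(k+d-2)F$ and $\|\nabla F\|^2=\|\nabla_{\mathbb S}F\|^2+k^2F^2$ pointwise. The partial derivatives lie in $\mathcal H_{k-1}$, and $\sum_s\|\partial_sF\|^2=k(d+2k-2)\|F\|^2$.
3. If $(u,x)\in\mathbb S^2$ has a rotation-invariant law, then $\mathbb E[\phi_k(u)\mid x]=\mathbb E[P_k(\langle u,x\rangle)]\,\phi_k(x)$.
4. We have $(2k+d-2)\,tP_k=(k+d-2)P_{k+1}+kP_{k-1}$.

By induction, item 4 gives, for fixed $k$,
$$P_k=\sum_jO(d^{-j})\,t^{k-2j},\qquad t^k=\sum_jO(d^{-j})\,P_{k-2j}.$$
The coefficients in the second expansion are nonnegative and sum to one. Consequently,
$$P_k^2=\sum_{j=0}^kO(d^{j-k})P_{2j},\qquad \kappa_kN_k\to a_k, \tag{1}$$
where the limit uses dominated convergence. For a regular kernel and fixed $k\ge1$, either $\kappa_k=0$ or $\kappa_k\asymp d^{-k}$.

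**Fact A.2** (Gaussian mechanism, [DR14, Theorem A.1]). A vector of Euclidean sensitivity $L\beta$ becomes $(\epsilon,\delta)$-DP after adding $\mathcal N(0,L^2\tau^2I)$.

**Fact A.3** (Information inequalities, see [PW25]).

1. We have $\mathrm{KL}\le\chi^2$.
2. For any conditional law $Q_{B|C}$, we have $I(A;B\mid C)\le\mathbb E\,\mathrm{KL}(P_{B|A,C}\|Q_{B|C})$.
3. We have $\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$.
4. If $\theta\sim\mathcal N(0,I_N)$, then $\mathbb E\|\widehat\theta-\theta\|^2\ge Ne^{-2I(\theta;\widehat\theta)/N}$.

## B DP and Utility Guarantees

**Proof of Lemma 4.1.** Privacy follows from Fact A.2.

Harmonic functions have the mean value property, so $\mathbb E[\phi_k(z_i)\mid x_i]=\phi_k(x_i)$. By rotation invariance, $\|z_i\|$ is independent of $(x_i,y_i)$. The $L^k$ norm of $\|z_i\|^2-\rho^{-2}$ is $O(\tau+\tau^2\sqrt d)=O(\rho^{-2}/\sqrt d)$. Therefore
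$$\mathbb E\|\phi_k(z_i)\|^2=N_k\,\mathbb E\|z_i\|^{2k}=(1+o(1))N_k\rho^{-2k}. \tag{2}$$

We have $\widehat f_k=\gamma_k\langle\widehat c_k,\phi_k\rangle$, where
$$\widehat c_k=\frac1{n-1}\sum_i(y_i-\bar y)\phi_k(z_i).$$
This sample covariance is unbiased for the coefficient vector $c_k$ of $f_k$. Put $A=\operatorname{Var}(y_1)\,\mathbb E\|\phi_k(z_1)\|^2$. The variance formula for a sample covariance, summed over coordinates, gives
$$\mathbb E\|\widehat c_k-c_k\|^2=\frac{A-\|c_k\|^2}n+\frac{A+\|c_k\|^2}{n(n-1)}\le\frac A{n-1}.$$
The lemma follows from (2) and the bias–variance decomposition. ∎

**Proof of Proposition 4.5.** Let $y_*=\max_i|y_i-\bar y|$, and consider the vector
$$\Big(N_k^{-1/2}\sum_i(y_i-\bar y)\phi_k(x_i)\Big)_{k\le K}.$$
Fact A.1 gives $\|\phi_k(x)-\phi_k(x')\|\le k\sqrt{N_k}\,\|x-x'\|$. For fixed $Y$, the sensitivity is therefore at most $K^{3/2}y_*\beta$. Release the vector using Fact A.2, and rescale it to estimate each $c_k$.

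Hypercontractivity [B92] states that $\|f_k\|_{L^q}\le(q-1)^{k/2}\|f_k\|$ for $q\ge2$. Taking $q\asymp\log n$ gives $\mathbb Ey_*^2=O(\log^Kn)$.

Let $v_k^0=\sigma^2N_k/n$, and shrink by $\gamma_k^0=w_k/(w_k+v_k^0)$. The preceding proof with $\tau=0$ bounds the risk without the privacy noise. That noise adds
$$O(\tau^2\log^Kn)\sum_k(\gamma_k^0v_k^0)^2\le O(W\tau^2\log^Kn)\,R^0(w).\qquad∎$$

## C Fisher Information of a Private Randomizer

### C.1 Approximate Reversibility

**Lemma C.1.** *Let $\ell=\log(1/\delta)$, and suppose that:*

- *$\omega\in(0,1)$ satisfies $a:=\epsilon/(\omega\sqrt{2\ell})\to\infty$;*
- *$T$ is a real random variable with $|T|\le\|g\|$, where $g\sim\mathcal N(0,I_d)$;*
- *$T'=\sqrt{1-\omega^2}\,T+\omega\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $T$;*
- *$\Pr[(T,T')\in A]\le e^\epsilon\Pr[(T',T)\in A]+2\delta$ for every Borel set $A$.*

*Then, for fixed $q\ge1$ and $\eta>0$ and for large $d$,*
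$$\mathbb E\,T_+^q\le(1+\eta)a^q+C\delta d^{q/2}.$$

*Proof.* Let $F(t)=\Pr[T\ge t]$, and let $\bar\Phi$ be the standard normal tail. Put $c=\sqrt{1-\omega^2}$ and $h=\omega\sqrt{2\ell}=\epsilon/a$. For $t,z\ge0$, take
$$A=\{(s,s'):\ s\ge t+h,\ s-s'\ge\omega z\},\qquad m=\omega t/2 .$$
If $T\ge t$, then $(1-c)T/\omega\ge m$. Hence
$$\Pr[(T,T')\in A]\ge F(t+h)\,\bar\Phi(z-m).$$
If $T<t$ and $T'\ge t+h$, then $\xi\ge\sqrt{2\ell}$, which has probability at most $\delta$. Hence
$$\Pr[(T',T)\in A]\le F(t)\,\bar\Phi(z+m)+\delta .$$
Since $-(\log\bar\Phi)'(s)\ge s$, we have $\bar\Phi(z+m)\le e^{-2zm}\bar\Phi(z-m)$. The last assumption now gives
$$F(t+h)\le e^{\epsilon-z\omega t}F(t)+5\delta/\bar\Phi(z). \tag{3}$$

Fix a small $\zeta>0$. For $r\ge1+\zeta$, choose $z=\sqrt{2\ell}/r$, so that $z\omega t=\epsilon t/(ra)$. The factor in (3) is at most $e^{-\zeta\epsilon}$ once $t\ge(1+\zeta)ra$. Iterate (3) from that point $\lfloor\zeta ra/h\rfloor$ times, and use $\bar\Phi(z)\ge c_\zeta e^{-(1+\zeta)z^2/2}$. This yields
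$$F\big((1+2\zeta)ra\big)\le3e^{-\zeta^2ra^2}+C\delta^{1-(1+\zeta)/r^2}. \tag{4}$$
The last term is always $O(\delta^{\zeta/2})$, and it is $O(\delta)$ for $r\ge\sqrt\ell$.

Now split $\mathbb E T_+^q=\int_0^\infty qt^{q-1}F(t)\,dt$ into three ranges.

- The range $t\le(1+\zeta)(1+2\zeta)a$ contributes at most $((1+\zeta)(1+2\zeta)a)^q$.
- The range $t\ge2\sqrt d$ contributes $d^{q/2}e^{-\Omega(d)}\le\delta d^{q/2}$, by concentration of $\|g\|$.
- By (4), the remaining range contributes $o(a^q)+O(a^q\ell^{q/2}\delta^{\zeta/2})+O(\delta d^{q/2})$.

Since $\ell^{q/2}\delta^{\zeta/2}\to0$, a small enough $\zeta$ finishes the proof. ∎

### C.2 The Smoothed Posterior

**Lemma C.2.** *Fix $\vartheta\in(0,1)$, $q\ge1$ and $\eta>0$, and suppose that:*

- *$u$ is uniform on $\mathbb S$, and $g\sim\mathcal N(0,I_d)$ is independent of $u$;*
- *$x=(u+sg)/\|u+sg\|$, where $s=\vartheta/\sqrt d$;*
- *$Z$ is the output of a private randomizer on $x$.*

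*Then $u$ has a smooth positive density $p_Z$ given $Z$, and for large $d$,*
$$\mathbb E\|\nabla_{\mathbb S}\log p_Z(u)\|^q\le(1+\eta)(\sqrt d/\tau)^q+C\delta d^q .$$

*Proof.* Both $u$ and $x$ are uniform. Their joint density is proportional to
$$\int_0^\infty r^{d-1}e^{-\|rx-u\|^2/(2s^2)}\,dr .$$
The density $p_Z$ is the average of the joint density over the law of $x$ given $Z$, so it is smooth and positive. Differentiating in $u$ inserts the factor $(rx-u)/s^2=g/s$. Thus $\nabla_{\mathbb S}\log p_Z(u)$ is the tangential part of $\mathbb E[g\mid u,Z]/s$.

Fix $u$. Let $e(Z)$ be a unit vector in the direction of $\mathbb E[g\mid u,Z]$, and let $T=\langle e(Z),g\rangle$. By Jensen's inequality, it suffices to bound $s^{-q}\,\mathbb ET_+^q$.

Fix a small $\zeta>0$ and put $\omega=(1-\zeta)\beta/\vartheta$, which tends to zero. Let $g'=\sqrt{1-\omega^2}\,g+\omega g''$, with a fresh standard Gaussian $g''$. Define $x'$ from $g'$ as $x$ was defined from $g$. Then
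$$\|x-x'\|^2\le\frac{s^2\|g-g'\|^2}{\|u+sg\|\,\|u+sg'\|}.$$
We have $\|u+sg\|\ge1$ unless $2|\langle u,g\rangle|>s\|g\|^2$, an event of probability $e^{-\Omega(d)}$. The same holds for $g'$. The coordinates of $g-g'$ are independent normals of variance $(1+o(1))\omega^2$. Hence $\|x-x'\|\le\beta$, except with probability $e^{-\Omega(d)}\le\delta$.

Let $T'=\langle e(Z),g'\rangle$. It has the form required by Lemma C.1, with $\xi=\langle e(Z),g''\rangle$. Let $Z'$ be the output of the randomizer on $x'$. Applying privacy conditionally on $(g,g')$ gives
$$\Pr[(T,T')\in A]\le e^\epsilon\Pr\big[(\langle e(Z'),g\rangle,\langle e(Z'),g'\rangle)\in A\big]+2\delta .$$
Since $(g,g')$ is exchangeable, the pair on the right has the law of $(T',T)$.

Lemma C.1 therefore applies, with $a=(1+o(1))\vartheta/((1-\zeta)\tau)\to\infty$. Divide its conclusion by $s^q$, take $\zeta$ small, and average over $u$. ∎

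## D The Level-$k$ Inequality

**Lemma D.1.** *Fix $k\ge1$. For a smooth positive density $p$ on $\mathbb S$, set*
$$L=\big(\mathbb E_p\|\nabla_{\mathbb S}\log p\|^{2k}\big)^{1/(2k)},\qquad r=\frac L{\sqrt{(d-1)^2+L^2}}.$$
*Then, uniformly in $p$,*
$$\|\mathbb E_p\phi_k\|^2\le(1+o(1))\,N_k\,(r+2k/\sqrt d)^{2k}.$$

*Proof.* Let $q_j=2k/j$, with $q_0=\infty$. Let $A_j$ be the largest $L^{q_j}(p)$ norm of an $F\in\mathcal H_j$ with $\|F\|=1$. Then $A_0=1$ and $\|\mathbb E_p\phi_k\|\le A_k$.

Take such an $F$ with $1\le j\le k$. Write $q=q_j\ge2$ and $S=\nabla_{\mathbb S}\log p$. Integrating $-\Delta_{\mathbb S}F$ by parts against $|F|^{q-2}Fp$ gives
$$j(j+d-2)\,\mathbb E_p|F|^q=(q-1)\,\mathbb E_p|F|^{q-2}\|\nabla_{\mathbb S}F\|^2+\mathbb E_p|F|^{q-2}F\langle\nabla_{\mathbb S}F,S\rangle .$$
Put $c=L^2/(d-1)$, and add $jc\,\mathbb E_p|F|^q$ to both sides. By Cauchy–Schwarz and Fact A.1, pointwise,
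$$\|\nabla_{\mathbb S}F\|\,\|S\|+j|F|\,c\le\|\nabla F\|\sqrt{\|S\|^2+c^2}.$$

Let $A$ be the $L^q(p)$ norm of $F$, and let $D$ be the $L^{q_{j-1}}(p)$ norm of $\|\nabla F\|$. We have $q_{j-1}\ge q$ and $\frac{q-1}q+\frac1{q_{j-1}}+\frac1{2k}=1$. Applying Hölder's inequality and dividing by $A^{q-2}$ gives
$$j(d-1+c)A^2\le2kD^2+AD\sqrt{L^2+c^2}.$$
Our choice of $c$ makes $\sqrt{L^2+c^2}/(d-1+c)=r$. Solving the quadratic inequality yields
$$A\le\frac Dj\Big(r+\sqrt{\frac{2kj}{d-1}}\Big)\le\frac Dj\Big(r+\frac{2k}{\sqrt d}\Big).$$

Minkowski's inequality and Fact A.1 give
$$D^2\le A_{j-1}^2\sum_s\|\partial_sF\|^2=j(d+2j-2)A_{j-1}^2 .$$
Hence $A_j^2\le\frac{d+2j-2}j\,(r+2k/\sqrt d)^2A_{j-1}^2$. Multiply these inequalities for $j=1,\dots,k$. ∎

**Proof of Lemma 4.2.** Generate the uniform input $x$ from $u$ as in Lemma C.2. Apply Lemma D.1 to $p_Z$, and write
$$r^{2k}=H\big(L^{2k}/(d-1)^{2k}\big),\qquad H(t)=(1+t^{-1/k})^{-k}.$$
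We have $H(0)=0$ and $H'(t)=(1+t^{1/k})^{-k-1}$. So $H$ is increasing, concave and 1-Lipschitz. Also $H((d\tau^2)^{-k})=\rho^{2k}$.

For any fixed $\zeta>0$, Jensen's inequality and Lemma C.2 with $q=2k$ give
$$\mathbb E\,r^{2k}\le H\big((1+\zeta)(d\tau^2)^{-k}+C\delta\big)\le(1+\zeta)\rho^{2k}+C\delta .$$
Moreover, $(r+2k/\sqrt d)^{2k}\le(1+\zeta)r^{2k}+Cd^{-k}$, and $d^{-k}=o(\rho^{2k})$. For large $d$ we obtain
$$N_k^{-1}\,\mathbb E\|\mathbb E[\phi_k(u)\mid Z]\|^2\le(1+\zeta)^3\rho^{2k}+C\delta .$$

By Fact A.1, the left side equals $(\mathbb EP_k(\langle u,x\rangle))^2\lambda_k$. Since $\|u-x\|\le2s\|g\|$, we have $\mathbb EP_k(\langle u,x\rangle)\ge1-2k^2\vartheta^2$. Choosing $\vartheta$ and $\zeta$ small proves the upper bound.

For $z=x+\tau g$, Cauchy–Schwarz gives
$$N_k=\mathbb E\langle\phi_k(z),\mathbb E[\phi_k(x)\mid z]\rangle\le\big(N_k\lambda_k\,\mathbb E\|\phi_k(z)\|^2\big)^{1/2}.$$
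The lower bound now follows from (2). ∎

## E Information Carried by the Labels

Fix a private label-oblivious mechanism with output $Z$. Given weights $b_1,\dots,b_K\ge0$ with $0<B:=\sum_kb_k=O(1)$, use the prior
$$f=\langle\theta,\psi\rangle,\qquad\psi=\big(\sqrt{b_k/N_k}\,\phi_k\big)_{k\le K},\qquad\theta=(\theta_k)_{k\le K}\sim\mathcal N(0,I).$$
Obliviousness makes $\theta$ independent of $(X,Z)$. For every $x$, we have $f(x)\sim\mathcal N(0,B)$. Put
$$V=\sigma^2+B,\qquad\nu=\mathcal N(0,V),\qquad\Lambda=\sum_kb_k(\rho^{2k}+\delta).$$
Let $L(t,\cdot)$ be the density of $\mathcal N(t,\sigma^2)$ with respect to $\nu$, and write
$$L(t,y)=1+ty/V+L_2(t,y).$$
Then $L_2(t,\cdot)$ is orthogonal to $1$ and $y$ in $L^2(\nu)$.

### E.1 A Single Label

**Lemma E.1.** *Let $\mathcal G$ be a $\sigma$-field that is independent of $x_i$ given $(\theta,Z,X_{-i})$. Then*
$$\mathbb E\big(\mathbb E[f(x_i)\mid\mathcal G]\big)^2=O(\Lambda),\qquad\mathbb E\big\|\mathbb E[L_2(f(x_i),\cdot)\mid\mathcal G]\big\|_{L^2(\nu)}^2=O(B\Lambda).$$
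*Moreover, $I(\theta;Z,Y)=O(n\Lambda)$.*

*Proof.* By Jensen's inequality we may take $\mathcal G=\sigma(\theta,Z,X_{-i})$. The map $x_i\mapsto(Z,X_{-i})$ is a private randomizer. The first quantity equals $\sum_kb_k\lambda_k$ for this randomizer, which is $O(\Lambda)$ by Lemma 4.2.

Let $x,x'$ be independent draws from the law of $x_i$ given $(Z,X_{-i})$. Put $\Gamma=\sum_kb_kP_k(\langle x,x'\rangle)$, so that $|\Gamma|\le B$. With orthonormal Hermite polynomials $h_m$, Mehler's formula reads
$$L(t,y)=\sum_{m\ge0}(B/V)^{m/2}\,h_m(t/\sqrt B)\,h_m(y/\sqrt V).$$
Given $x,x'$, the Gaussians $f(x)$ and $f(x')$ have correlation $\Gamma/B$. The second quantity therefore equals
$$\mathbb E\sum_{m\ge2}(\Gamma/V)^m\le\sigma^{-4}\,\mathbb E\Gamma^2\le\sigma^{-4}B\sum_kb_k\,\mathbb EP_k(\langle x,x'\rangle)^2 .$$
We have $\mathbb EP_j(\langle x,x'\rangle)=\lambda_j$, with $\lambda_0=1$. By (1), Lemma 4.2 and $1/d\le\rho^2$,
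$$\mathbb EP_k(\langle x,x'\rangle)^2\le C\sum_{j=0}^kd^{j-k}(\rho^{4j}+\delta)=O(\rho^{2k}+\delta).$$
This proves the second bound.

Together, the two bounds show that the law of $y_i$ given $(\theta,Z,Y_{<i})$ has expected $\chi^2$-divergence $O(\Lambda)$ from $\nu$. Fact A.3 and the chain rule give $I(\theta;Z,Y)=I(\theta;Y\mid Z)=O(n\Lambda)$. ∎

### E.2 Reduction to Linear Regression

**Lemma E.2.** *Fix $c_0,C_0>0$ and an integer $J\ge4$, and suppose that $B\le d^{-c_0}$. One can change the conditional law of $Y$, at negligible cost in total variation, so that for large $d$ every $k$ with $n\Lambda\le C_0N_k$ satisfies*
$$I(\theta_k;Z,Y)\le\frac{N_k}2\log\Big(1+\frac{b_k}{v_k}\Big)+\frac{CN_k}{\sqrt J}.$$
*The constant $C$ does not depend on $J$.*

*Proof.* Put $\eta=J^{-2}$ and $N=N_k$. Constants in $O(\cdot)$ below do not depend on $J$.

**Step 1: labels that rarely depend on their record.** Let $t\sim\mathcal N(0,B)$ and $y\sim\nu$ be independent. We have
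$$\log L=\frac12\log\frac V{\sigma^2}-\frac{By^2}{2\sigma^2V}+\frac{ty}{\sigma^2}-\frac{t^2}{2\sigma^2}.$$
This is $o(1)$ when $|y|$ and $|t|/\sqrt B$ are at most $d^{c_0/8}$. So $\Pr[L<1-\eta]$ is negligible. The same formula gives $\mathbb EL^4=O(1)$.

Define
$$\Delta(t)=\int(1-\eta-L)_+\,d\nu,\qquad\widetilde L=1-\eta+\eta\,\frac{(L-1+\eta)_+}{\eta+\Delta}.$$
The fraction is a probability density with respect to $\nu$, and hence so is $\widetilde L$. Also,
$$|\widetilde L-L|\le\mathbf 1\{L<1-\eta\}+L\Delta/\eta .$$
Since $0\le\Delta\le1$ and $\mathbb E\Delta$ is negligible, Cauchy–Schwarz shows that $\mathbb E(\widetilde L-L)^2$ is negligible.

From now on, draw each $y_i$ with density $\widetilde L(f(x_i),\cdot)$. Because $n\le d^{O(1)}$, the change in total variation is negligible. In the new model, an independent set $S'$ contains each index with probability $\eta$, and the labels outside $S'$ are independent draws from $\nu$.

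**Step 2: pinning.** Let $g_i(p)=\mathbb E\|\mathbb E[\psi(x_i)\mid Z,A,X_A]\|^2$, where $A$ contains each $j\ne i$ independently with probability $p$. This function is nondecreasing, and it is $O(\Lambda)$ by Lemma E.1. By telescoping, some $p\in\{0,\eta,\dots,(J-1)\eta\}$ satisfies
$$\sum_i\big(g_i(p+\eta)-g_i(p)\big)=O(n\Lambda/J). \tag{5}$$

Draw an independent set $S\subseteq[n]$ with this inclusion probability $p\le1/J$. Put $U=[n]\setminus S$ and $G=(S,Z,X_S)$. The vector $\theta$ is independent of $G$, so the chain rule gives
$$I(\theta_k;Z,Y)\le I(\theta_k;Y_U\mid\theta_{-k},G)+I(\theta_k;Y_S\mid\theta_{-k},S,Z,Y_U).$$
Bound the last term by comparing each label in $S$ with $\nu$, as in Lemma E.1. Each costs $O(\Lambda)$ plus a negligible error from Step 1. Therefore
$$I(\theta_k;Z,Y)\le I(\theta_k;Y_U\mid\theta_{-k},G)+O(N/J). \tag{6}$$

**Step 3: comparison with a linear model.** For $i\in U$, put $m_i=\mathbb E[\psi(x_i)\mid G]$ and $\mu_i=\langle\theta,m_i\rangle$. Let $P$ be the law of $(\theta,G,Y_U)$. Let $Q$ have the same marginal for $(\theta,G)$, with conditionally independent labels $y_i\sim\mathcal N(\mu_i,V)$. We claim that
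$$\mathrm{KL}(P\|Q)=O(N/J). \tag{7}$$

Condition on $i\in U$. Let $\mathcal G_i$ be generated by $\theta$, $G$ and the labels in $U$ that precede $i$. Put $\widehat\mu_i=\mathbb E[f(x_i)\mid\mathcal G_i]$. The tower property gives
$$\mathbb E\mu_i\widehat\mu_i=\mathbb E\mu_i^2=g_i(p).$$
By Step 1, $\mathcal G_i$ is independent of $x_i$ given $(\theta,Z,S,S',X_{(S\cup S')\setminus\{i\}})$. The set $S\cup S'$ has inclusion probability at most $p+\eta$. Hence $\mathbb E\widehat\mu_i^2\le g_i(p+\eta)$.

The density of $y_i$ given $\mathcal G_i$, with respect to $\nu$, has the form
$$\pi(y)=1+\widehat\mu_iy/V+r(y)+e(y)\ \ge\ 1-\eta .$$
Here $r$ is orthogonal to $1$ and $y$, and $\mathbb E\|r\|_{L^2(\nu)}^2=O(B\Lambda)$ by Lemma E.1. By Step 1, $\mathbb E\|e\|_{L^2(\nu)}^2$ is negligible.

For $\pi\ge1-\eta$, Taylor's theorem gives $\pi\log\pi\le\pi-1+\frac{(\pi-1)^2}{2(1-\eta)}$. Consequently,
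$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\pi\nu\,\|\,\mathcal N(\mu_i,V)\big)&=\mathbb E\Big[\int\pi\log\pi\,d\nu-\frac{\mu_i}V\int y\pi\,d\nu+\frac{\mu_i^2}{2V}\Big]\\&\le\frac{g_i(p+\eta)-g_i(p)}{2V}+O\big((\eta+B)\Lambda\big)+\text{negligible}.\end{aligned}$$
Sum over $i$, and use (5), $B\to0$ and $n\Lambda\le C_0N$. This proves (7).

**Step 4: the linear model.** Let $M$ be the matrix whose rows are the degree-$k$ blocks of the $m_i$. Writing $q$ for conditional densities under $Q$, set
$$\iota=\log\frac{q(Y_U\mid\theta,G)}{q(Y_U\mid\theta_{-k},G)},\qquad I_G=\frac12\log\det(I+M^\top M/V).$$
By Fact A.3,
$$I(\theta_k;Y_U\mid\theta_{-k},G)\le\mathrm{KL}(P\|Q)+\mathbb E_P\,\iota .$$

Under $Q$ and given $(G,\theta_{-k})$, the singular value decomposition of $M$ splits the channel into at most $N$ independent bivariate normal pairs. Diagonalizing a pair of correlation $c$ shows that its information density is
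$$-\tfrac12\log(1-c^2)+\tfrac c2(\xi^2-\xi'^2),$$
with $\xi,\xi'$ independent standard normals. The centered part has moment generating function $(1-h^2c^2)^{-1/2}$ at $h$. Thus $\log\mathbb E_Qe^{h(\iota-I_G)}\le Nh^2$ for $0<h\le1/2$. Taking $h=J^{-1/2}$, Fact A.3 and (7) give
$$\mathbb E_P\,\iota\le\mathbb EI_G+O(N/\sqrt J).$$

Finally, Lemma 4.2 and $n\delta\le1$ give
$$\frac{\mathbb E\|M\|_F^2}{NV}\le\frac{nb_k\big((1+1/J)\rho^{2k}+C_J\delta\big)}{N\sigma^2}=\Big(1+\frac1J\Big)\frac{b_k}{v_k}+o(1).$$
Concavity of the logarithm yields $\mathbb EI_G\le\frac N2\log(1+b_k/v_k)+O(N/J)$. Combine this with (6). ∎

### E.3 From Information to Risk

**Lemma E.3.** *Fix $\zeta>0$, and suppose that:*

- *$b_k\le(1-\zeta)w_k$ for all $k$;*
- *$I(\theta_k;Z,Y)\le I_k$ whenever $b_k>0$, possibly after a change in the law of the labels that is negligible in total variation.*

*Then every learner has worst-case risk on $\mathcal F(w)$ at least*
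$$\sum_{k:\,b_k>0}b_ke^{-2I_k/N_k}-o(R^*(w)).$$

*Proof.* Project the learner's output onto the convex set $\mathcal F(w)$. This cannot increase its loss on that set. By Fact A.3, its Bayes risk in the modified model is at least the displayed sum.

Under either model, the loss has second moment $O(W^2)$. The prior leaves $\mathcal F(w)$ with probability $e^{-\Omega(d)}$. By Cauchy–Schwarz, undoing the modification and discarding that event costs $W$ times a negligible quantity. This is $o(R^*(w))$, because $R^*(w)\ge\frac12\min(W/K,\sigma^2/n)$. ∎

## F Proofs of the Main Theorems

### F.1 Proof of Theorem 4.3

Write $t_k=w_kv_k/(w_k+v_k)$ and $R^*=\sum_kt_k$. Note that $t_k\le\min(w_k,v_k)\le2t_k$.

**Upper bounds.** We have $(1-\gamma_k)^2w_k+\gamma_k^2v_k=t_k$. By Lemma 4.1, the risk is at most $(1+o(1))(1+W/\sigma^2)R^*$, which suffices for Parts 1 and 2.

For Part 3, note that $v_k$ increases with $k$. The degrees $k\le j$ contribute $o(1)$. Each degree $k>j$ contributes at most $w_k+O(w_k^2/v_k)=w_k+o(1)$.

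**Lower bound in Part 1.** Choose $k$ to maximize $\min(w_k,v_k)$. Put $b_k=\frac12\min(w_k,v_k)$, and set the other weights to zero. Then $n\Lambda=O(N_k)$. Lemmas E.1 and E.3 give risk $\Omega(b_k)=\Omega(R^*)$.

**Lower bound in Part 2.** Fix $0<\zeta<1/K$, and let $\mathcal K=\{k:t_k\ge\zeta R^*\}$. Put
$$b_k=\min\big((1-\zeta)w_k,\ v_k/\zeta\big)\quad\text{for }k\in\mathcal K,$$
and set $b_k=0$ otherwise. Let $k_1=\min\mathcal K$. Every $b_k$ is at most $2R^*/\zeta\le2v_{k_1}/\zeta^2$, so
$$n\Lambda\le2K\zeta^{-2}\sigma^2N_{k_1}+W .$$
Lemma E.2 therefore applies to every $k\in\mathcal K$.

For these $k$, we have $1/b_k+1/v_k\le1/((1-\zeta)t_k)$. By Lemma E.3, the risk is at least
$$e^{-2C/\sqrt J}\sum_{k\in\mathcal K}\frac{b_kv_k}{b_k+v_k}-o(R^*)\ \ge\ \Big(e^{-2C/\sqrt J}(1-\zeta)(1-K\zeta)-o(1)\Big)R^* .$$
Let $d\to\infty$, then $J\to\infty$, and then $\zeta\to0$.

**Lower bound in Part 3.** We may assume that $\sum_{k>j}w_k>0$. Put $b_k=(1-\zeta)w_k$ for $k>j$, and $b_k=0$ otherwise. Then
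$$n\Lambda=O(N_{j+1}/v_{j+1}+1)=o(N_{j+1}).$$
Lemmas E.1 and E.3 give risk at least $(1-\zeta)\sum_{k>j}w_k-o(1)$. Let $\zeta\to0$. ∎

### F.2 Proof of Theorem 4.4

Choose a constant $K\ge k_0$ with $n=o(d^{K+1})$. Put $t_k=\kappa_kv_k/(\kappa_k+v_k)$ and $R=\sum_{k=1}^Kt_k$. Both $n\kappa_{k_0}$ and $nv_{k_0}$ diverge, so $nR\to\infty$. Also,
$$\sum_{k>K}\kappa_k\le\frac{\sum_ja_j}{N_{K+1}}=o(1/n).$$
Thus $R$ is asymptotic to the sum in the theorem.

**Upper bound.** Every $f\in\mathcal B_{\mathsf K}$ has $\|f_k\|^2\le\kappa_k$ and $\operatorname{Var}f=O(1/d)$. By Lemma 4.1, the degrees $1,\dots,K$ contribute at most $(1+o(1))R$. Estimating $f_0$ by $\bar y$ costs $O(1/n)$, and the degrees above $K$ cost $o(1/n)$.

**Lower bound.** Fix $0<\zeta<1/K$, and let $j\le K$ be the largest index with $t_j\ge\zeta R$. Set
$$w_k=\kappa_k/\sqrt d\ \ (k<j),\qquad w_j=(1-K/\sqrt d)\,\kappa_j,\qquad w_k=0\ \ (k>j).$$
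Then $\mathcal F(w)\subseteq\mathcal B_{\mathsf K}$ and $W=O(1/d)$.

Consider $1\le k<j$ with $\kappa_k>0$. By (1) and regularity, $\kappa_k=\Omega(d\kappa_j)=\Omega(dR)$. Since $\min(\kappa_k,v_k)\le2R$, it follows that $v_k\le2R=o(w_k)$.

Hence $w_kv_k/(w_k+v_k)\ge(1-o(1))t_k$ for every $k\le j$, and so $R^*(w)\ge(1-K\zeta-o(1))R$. Apply Part 2 of Theorem 4.3, and let $\zeta\to0$. ∎
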